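\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{\LARGE The zeros of the singular Hamiltonian system from a solution of the constrained generalized Riccati equation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Ntogramatzidis and Ferrante. If the constrained generalized continuous algebraic Riccati equation has a symmetric solution, then the invariant zeros of the Hamiltonian system are the closed-loop eigenvalues that are uncontrollable from the kernel of the input weight, together with their negatives. The proof consists of one factorization of the system pencil, obtained by completing the square, and the computation of one null space. For a positive semidefinite cost, the same completion of squares yields their results on a subspace where all solutions vanish and all closed-loop matrices agree.
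\end{abstract}

\section{Introduction}

This note concerns the link between the \emph{constrained generalized continuous algebraic Riccati equation} (CGCARE) and the Hamiltonian system of a linear quadratic (LQ) problem whose input weight $R$ may be singular. Optimal controls for such problems can contain impulses \cite{HS83,WKS86}. The equation was studied through deflating subspaces in \cite{IO96}, and it was tied to the existence of impulse-free optimal controls in \cite{FN14,FN16}. Later work includes its reduction to a standard Riccati equation \cite{FN18} and a behavioral treatment of nonautonomous Hamiltonian systems \cite{QP22}.

In \cite{NF17}, Ntogramatzidis and Ferrante considered a positive semidefinite cost, a symmetric solution $X$ of CGCARE with closed-loop matrix $A_X$, and the subspace $\gR_{0,X}$ that the closed-loop system reaches with inputs in $\ker R$. They showed that $X$ vanishes on $\gR_{0,X}$, that neither this subspace nor the restriction of $A_X$ to it depends on $X$, and that it is the largest reachability subspace on $\ker X$ \cite[Theorems 3 and 4]{NF17}. Their analysis culminates in \cite[Theorem 5]{NF17}: if $\Gamma_X$ is the map induced by $A_X$ on $\real^n/\gR_{0,X}$, then the set of invariant zeros of the Hamiltonian system is $\sigma(\Gamma_X)\cup\sigma(-\Gamma_X)$.

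Our main purpose is to simplify the proof of this last theorem. The difficulty is that the system pencil has identically zero determinant when $R$ is singular and CGCARE is solvable. The only proof known to us is the original one, which follows the plan used for discrete time in \cite{FN13}. It applies a state feedback, a change of state coordinates and an output injection. It then splits the input space, passes to a reachability form, and permutes the result into a $6\times 6$ block pencil. Two rank reductions finally isolate a regular subpencil, whose determinant is computed.

We do not extract a regular subpencil. Instead we write the whole pencil, up to the order and signs of its rows, as
\[
W(-s)^\top J\,W(s),
\]
where $J$ is constant and invertible and $W(s)$ has $2n+\rank R$ rows. Such a product has rank $2n+\rank R$ exactly when both $W(s)$ and $W(-s)$ have full row rank, and the left null space of $W(s)$ can be read off directly. This proves the theorem, with no sign condition on the cost. A short supplement gives the multiplicities of the zeros. We also prove Theorems 3 and 4 of \cite{NF17}, under their hypothesis of a positive semidefinite cost. No result of \cite{NF17} is used in any proof.

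The ingredients have well-known sources. Completion of squares is classical \cite{W71}. The factorization above is a two-sided form of the relation between solutions of Riccati or Lur'e equations and deflating subspaces \cite{IO96,R11}; see Remark~\ref{rem:defl}. What we add is its use as a rank factorization. The positivity argument of Section~\ref{sec:sol} is adapted from \cite[Lemmas 2.1--2.3]{FN14}, which already offer a shorter route to \cite[Theorem 3]{NF17} than the one taken in \cite{NF17}. Our gain in that section is modest: applying the argument to the whole cost matrix merges those three lemmas into one and removes the need for generalized Schur complements.

\section{The generalized Riccati equation and completion of squares}

Let $A\in\real^{n\times n}$ and $B\in\real^{n\times m}$, and consider the system and the cost
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad
\int_0^\infty \begin{bmatrix}x\\ u\end{bmatrix}^{\top}\Pi\begin{bmatrix}x\\ u\end{bmatrix}dt,\qquad
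\Pi=\begin{bmatrix}Q&S\\ S^\top&R\end{bmatrix}=\Pi^\top .
\end{equation}
The matrix $\Pi$ is real, and we assume $\Pi\ge 0$ only where this is stated. Put $\Sigma=(A,B,\Pi)$. By a \emph{solution of} CGCARE($\Sigma$) we mean a matrix $X=X^\top\in\real^{n\times n}$ such that
\begin{equation}\label{cgcare}
XA+A^\top X-(S+XB)R^\dagger(S+XB)^\top+Q=0,\qquad \ker R\subseteq\ker(S+XB),
\end{equation}
where $R^\dagger$ is the Moore--Penrose inverse. Let $G=I-R^\dagger R$, the orthogonal projector onto $\ker R$, and set
\[
K_X=R^\dagger(S+XB)^\top,\qquad A_X=A-BK_X,\qquad
\gR_{0,X}=\sum_{k\ge 0}\ima\,(A_X^kBG).
\]
Thus $\gR_{0,X}$ is the reachable subspace of the pair $(A_X,BG)$.

The inclusion in (\ref{cgcare}) says that $(S+XB)G=0$, that is, $S+XB=K_X^\top R$. Substituting this in the equation, we find that every solution satisfies
\begin{equation}\label{square}
Q=K_X^\top RK_X-A^\top X-XA,\qquad S=K_X^\top R-XB.
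\end{equation}
These identities express the integrand in (\ref{sys}) as $(u+K_Xx)^\top R\,(u+K_Xx)-\frac{d}{dt}(x^\top Xx)$. The next two sections both start from (\ref{square}) and are independent of each other.

\section{Structure of the solutions of CGCARE}\label{sec:sol}

When $\Pi\ge 0$, fix a factorization $\Pi=[\,C\;\;D\,]^\top[\,C\;\;D\,]$ and give the system the output $y=Cx+Du$. A subspace $\gV$ is \emph{output-nulling}, with \emph{friend} $H$, if $(A+BH)\gV\subseteq\gV\subseteq\ker(C+DH)$. The \emph{largest reachability subspace} $\gR^\star_{\gV}$ on $\gV$ consists of the states that can be reached from the origin along trajectories lying in $\gV$ and having zero output. See \cite{TSH01} for background.

\begin{lemma}\label{lem:pos}
Let $\Pi\ge 0$ and let $X$ solve CGCARE($\Sigma$). If $Xx=0$ and $R(u+K_Xx)=0$, then $Cx+Du=0$ and $X(Ax+Bu)=0$.
\end{lemma}

\begin{IEEEproof}
Put $z=\left[\begin{smallmatrix}x\\ u\end{smallmatrix}\right]$. By (\ref{square}) and the hypotheses,
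\[
\Pi z=\begin{bmatrix}K_X^\top R(u+K_Xx)-A^\top Xx-X(Ax+Bu)\\ R(u+K_Xx)-B^\top Xx\end{bmatrix}
=-\begin{bmatrix}X(Ax+Bu)\\ 0\end{bmatrix}.
\]
Since $x^\top X=0$, we get $\|Cx+Du\|^2=z^\top\Pi z=0$. Hence $\Pi z=0$, and so $X(Ax+Bu)=0$.
\end{IEEEproof}

The following statement contains Theorems 3 and 4 of \cite{NF17}.

\begin{theorem}\label{th:sol}
Let $\Pi\ge0$, let $X$ solve CGCARE($\Sigma$), and put $F=A-BR^\dagger S^\top$. Then:
\begin{enumerate}
\item $\ker X$ is output-nulling with friend $-K_X$, and $X\gR_{0,X}=\{0\}$;
\item $\gR_{0,X}$ is the reachable subspace of $(F,BG)$, and $A_X=F$ on it, so that $\gR_{0,X}$ and $A_X|_{\gR_{0,X}}$ are independent of $X$;
\item $\gR^\star_{\ker X}=\gR_{0,X}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:pos} with $u=-K_Xx$ gives $A_X\ker X\subseteq\ker X\subseteq\ker(C-DK_X)$. With $x=0$ and $u\in\ker R$ it gives $XBG=0$. Hence $XA_X^kBG=0$ for all $k\ge0$, which proves 1).

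Since $A_X=F-BR^\dagger B^\top X$ agrees with $F$ on $\ker X$, we have $A_X^kBG=F^kBG$ for all $k\ge 0$, which proves 2).

For $x\in\ker X$ we have $D^\top(Cx+Du)=S^\top x+Ru=R(u+K_Xx)$. A trajectory in $\ker X$ with zero output therefore satisfies, for some function $v$,
\begin{equation}\label{free}
u=-K_Xx+Gv,\qquad \dot x=A_Xx+BGv .
\end{equation}
Conversely, every trajectory of (\ref{free}) with $x(0)=0$ stays in $\gR_{0,X}\subseteq\ker X$, and has zero output by Lemma~\ref{lem:pos}. These trajectories reach exactly $\gR_{0,X}$, which proves 3).
\end{IEEEproof}

\section{The Hamiltonian system and its zeros}\label{sec:ham}

In this section $\Pi$ is only required to be symmetric. The Hamiltonian system of $\Sigma$, with costate $\lambda$ and output $\eta$, is
\begin{equation}\label{ham}
\dot x=Ax+Bu,\qquad \dot\lambda=-Qx-A^\top\lambda-Su,\qquad \eta=S^\top x+B^\top\lambda+Ru .
\end{equation}
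Its Rosenbrock matrix, written with the costate equation first and with the sign of that equation reversed, is
\[
P(s)=\begin{bmatrix}Q&A^\top+sI&S\\ A-sI&0&B\\ S^\top&B^\top&R\end{bmatrix}.
\]
The \emph{normal rank} of $P$ is the maximum of $\rank P(s)$ over $s\in\complex$. The \emph{invariant zeros} of (\ref{ham}) are the points of $\complex$ at which this maximum is not attained.

Given a solution $X$, choose a real matrix $Z$ of full row rank with $\ker Z=\gR_{0,X}$. This subspace is $A_X$-invariant and contains $\ima(BG)$, so there is a unique matrix $\Gamma_X$ such that
\begin{equation}\label{gamma}
ZA_X=\Gamma_XZ,\qquad ZBG=0 .
\end{equation}
It represents the map induced by $A_X$ on $\real^n/\gR_{0,X}$. If $(A_X,BG)$ is in reachability form, one can take $Z=[\,0\;\;I\,]$, and $\Gamma_X$ is the unreachable diagonal block, as in \cite{NF17}. Empty blocks are allowed throughout; a $0\times0$ matrix has empty spectrum and determinant $1$.

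The main result is the following, which contains \cite[Theorem 5]{NF17}.

\begin{theorem}\label{th:main}
Let $X$ solve CGCARE($\Sigma$). Then $P$ has normal rank $N=2n+\rank R$, and the set of invariant zeros of (\ref{ham}) is
\[
\sigma(\Gamma_X)\cup\sigma(-\Gamma_X).
\]
\end{theorem}

The proof rests on two computations. Let the columns of $T$ be an orthonormal basis of $\ima R$. Then $G=I-TT^\top$ and $R=TR_0T^\top$, where $R_0=T^\top RT$ is invertible. Define
\[
W(s)=\begin{bmatrix}A-sI&0&B\\ -X&I&0\\ T^\top K_X&0&T^\top\end{bmatrix},\qquad
J=\begin{bmatrix}0&I&0\\ I&0&0\\ 0&0&R_0\end{bmatrix}.
\]
Here $W(s)$ is $N\times(2n+m)$, and $J$ is $N\times N$ and invertible.

\begin{lemma}\label{lem:fact}
If $X$ solves CGCARE($\Sigma$), then $P(s)=W(-s)^\top J\,W(s)$.
\end{lemma}

\begin{IEEEproof}
The product of $W(-s)^\top$ and $JW(s)$ is
\begin{multline*}
\begin{bmatrix}A^\top+sI&-X&K_X^\top T\\ 0&I&0\\ B^\top&0&T\end{bmatrix}
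\begin{bmatrix}-X&I&0\\ A-sI&0&B\\ R_0T^\top K_X&0&R_0T^\top\end{bmatrix}\\
=\begin{bmatrix}K_X^\top RK_X-A^\top X-XA&A^\top+sI&K_X^\top R-XB\\ A-sI&0&B\\ RK_X-B^\top X&B^\top&R\end{bmatrix},
\end{multline*}
which equals $P(s)$ by (\ref{square}).
\end{IEEEproof}

\begin{lemma}\label{lem:null}
Let $X$ solve CGCARE($\Sigma$) and let $s\in\complex$. Then $\rank W(s)<N$ if and only if $s\in\sigma(\Gamma_X)$.
\end{lemma}

\begin{IEEEproof}
For complex row vectors $p,q,w$ we have
\[
[\,p\;\;q\;\;w\,]\,W(s)=[\,p(A-sI)-qX+wT^\top K_X\quad\; q\quad\; pB+wT^\top\,].
\]
The last two blocks vanish if and only if
\begin{equation}\label{left}
q=0,\qquad w=-pBT,\qquad pBG=0,
\end{equation}
and the first block then equals $p(A_X-sI)$. So $\rank W(s)<N$ if and only if some $p\ne0$ satisfies $pA_X=sp$ and $pBG=0$. Such a $p$ annihilates every $A_X^kBG$, and hence has the form $cZ$. By (\ref{gamma}) and the full row rank of $Z$, a row $p=cZ$ satisfies the two conditions exactly when $c\,\Gamma_X=sc$.
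\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:fact}, $\rank P(s)<N$ whenever $W(s)$ or $W(-s)$ has rank less than $N$. If both have rank $N$, then $JW(s)$ maps onto $\complex^N$ and $W(-s)^\top$ is injective, so $\rank P(s)=N$. By Lemma~\ref{lem:null}, the first case occurs exactly on the finite set $\sigma(\Gamma_X)\cup\sigma(-\Gamma_X)$.
\end{IEEEproof}

\begin{example}
Take the data of the first example in \cite{NF17}:
\[
A=\begin{bmatrix}-4&0\\ 2&6\end{bmatrix},\quad
B=\begin{bmatrix}0&-7\\ 2&-4\end{bmatrix},\quad
Q=\begin{bmatrix}\frac{17}{4}&0\\ 0&0\end{bmatrix},\quad
R=\begin{bmatrix}0&0\\ 0&4\end{bmatrix},
\]
with $S=0$ and the solution $X=\operatorname{diag}\{-1,0\}$. For $T=[\,0\;\;1\,]^\top$ we get
\[
W(s)=\left[\begin{array}{cc|cc|cc}
-4-s&0&0&0&0&-7\\
2&6-s&0&0&2&-4\\ \hline
1&0&1&0&0&0\\
0&0&0&1&0&0\\ \hline
\frac74&0&0&0&0&1
\end{array}\right].
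\]
Columns 3, 4 and 5 show that a linear relation can involve only the first and last rows. These are proportional exactly when $s=33/4$. Hence $P$ has normal rank $5$ and the invariant zeros are $\pm33/4$.
\end{example}

Theorem~\ref{th:main} describes the zeros as a set. Their algebraic multiplicities are those of the roots of the \emph{zero polynomial}, the monic greatest common divisor of the $N\times N$ minors of $P(s)$. The same factorization determines them.

\begin{proposition}\label{prop:mult}
If $X$ solves CGCARE($\Sigma$), the zero polynomial of (\ref{ham}) is $\det(sI-\Gamma_X)\det(sI+\Gamma_X)$.
\end{proposition}

\begin{IEEEproof}
For a set $\alpha$ of $N$ column indices, let $d_\alpha(s)$ be the corresponding minor of $W(s)$, and let $d$ be the monic greatest common divisor of the $d_\alpha$. By Lemma~\ref{lem:fact}, the minor of $P(s)$ with rows $\alpha$ and columns $\beta$ is $d_\alpha(-s)\,d_\beta(s)\det J$. The zero polynomial is therefore $\pm d(-s)d(s)$, and it remains to show that $d(s)=\det(sI-\Gamma_X)$.

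Complete $Y=[\,Z\;\;\;0\;\;\;{-ZBT}\,]$ to a constant invertible matrix $\left[\begin{smallmatrix}Y\\ Y'\end{smallmatrix}\right]$. By (\ref{gamma}),
\[
\begin{bmatrix}Y\\ Y'\end{bmatrix}W(s)=\begin{bmatrix}\Gamma_X-sI&0\\ 0&I\end{bmatrix}W_0(s),\qquad
W_0(s)=\begin{bmatrix}[\,Z\;\;0\;\;0\,]\\ Y'W(s)\end{bmatrix}.
\]
Fix $s\in\complex$, suppose that $[\,a\;\;b\,]W_0(s)=0$, and write $bY'=[\,p\;\;q\;\;w\,]$. The computation in Lemma~\ref{lem:null} gives (\ref{left}) and $pA_X=sp-aZ$. Since $Z$ annihilates every $A_X^kBG$, induction gives $pA_X^kBG=s^kpBG=0$. Thus $p=cZ$ for some $c$, and (\ref{left}) yields $bY'=cY$. This forces $b=0$, and then $a=0$. So $W_0(s)$ has full row rank for every $s$, its maximal minors have no common root, and $d(s)=\det(sI-\Gamma_X)$.
\end{IEEEproof}

\begin{remark}\label{rem:defl}
Restricting Lemma~\ref{lem:fact} to the subspace $\lambda=Xx$ gives
\[
P(s)\begin{bmatrix}I&0\\ X&0\\ 0&I\end{bmatrix}
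=\begin{bmatrix}-X&K_X^\top TR_0\\ I&0\\ 0&TR_0\end{bmatrix}
\begin{bmatrix}A-sI&B\\ T^\top K_X&T^\top\end{bmatrix}.
\]
This is the known fact that a solution defines a deflating subspace; compare \cite{IO96,R11} and \cite[Section 3]{PR11}. It describes $P(s)$ on that subspace only. Retaining the variable $\lambda-Xx$, which is the second block row of $W(s)$, gives an identity on the whole space and thereby controls the rank.
\end{remark}

\section{Stabilization}

For completeness we derive the consequence for feedback design that was drawn in \cite{NF17}.

\begin{corollary}
Let $\Pi\ge0$ and let $X$ solve CGCARE($\Sigma$). For every $L\in\real^{m\times n}$ and every initial state, the feedback laws $u=-K_Xx$ and $u=(-K_X+GL)x$ produce the same output, and hence the same finite or infinite cost. Some $L$ makes $A_X+BGL$ Hurwitz if and only if $\Gamma_X$ is Hurwitz.
\end{corollary}

\begin{IEEEproof}
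Let $\tilde x$ be the state under the second law. The difference of the two trajectories starts at the origin and satisfies (\ref{free}) with $v=L\tilde x$. Its output is therefore zero, as shown in the proof of Theorem~\ref{th:sol}. The last assertion is the standard criterion that a pair is stabilizable if and only if its unreachable block is Hurwitz \cite{TSH01}, applied to $(A_X,BG)$.
\end{IEEEproof}

\section*{Concluding remarks}

Once CGCARE($\Sigma$) has a symmetric solution, the identities (\ref{square}) account for both parts of the closed-loop dynamics. Written as a factorization of the Hamiltonian pencil, they show that the eigenvalues on $\real^n/\gR_{0,X}$ and their negatives are the invariant zeros, with multiplicities, for any symmetric $\Pi$. Evaluated on $\ker X$ when $\Pi\ge0$, they show that the dynamics on $\gR_{0,X}$ is common to all solutions and can be reassigned without changing the cost.

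\end{document}
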